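# Sharp dependence on the weights for finite convex combinations in a Hadamard space

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel resolvent methods in Hadamard spaces use finite convex combinations built from two-point geodesic combinations. We determine how far such a combination can move when its weights change by $\varepsilon$ in total variation. For $N$ points of diameter $D$, combined from left to right, the best linear bound valid in all Hadamard spaces is $\lfloor N/2\rfloor D\varepsilon$. We also find the best constant for every other bracketing. For points in a ball of radius $R$, we prove bounds independent of $N$, with leading term $R\varepsilon\log(1/\varepsilon)$ for the left-to-right sum and $2R\varepsilon\log(1/\varepsilon)$ for arbitrary bracketings. Metric trees show that neither coefficient can be lowered. On each sufficiently large ball of a negatively curved Hadamard manifold or a manifold of positive definite matrices, of finite dimension at least two, the exact order is $\varepsilon\sqrt{\log(1/\varepsilon)}$. We apply these results to finite sums of resolvents and to inductive means.

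## 1. Introduction

Averaging is the usual way to turn a method for one optimization problem into a method for a finite family of them. In a Hadamard space $X$, the average $tx\oplus(1-t)y$ of two points is taken along the geodesic joining them. It depends on its weight through the identity

$$d\big(tx\oplus(1-t)y,\ sx\oplus(1-s)y\big)=|t-s|\,d(x,y).\tag{1.1}$$

Longer sums, with weights adding up to one, are defined recursively:

$$\bigoplus_{i=1}^N\alpha_ix_i=(1-\alpha_N)\Big(\bigoplus_{i=1}^{N-1}\frac{\alpha_i}{1-\alpha_N}x_i\Big)\oplus\alpha_Nx_N.\tag{1.2}$$

The operation is not associative, so another bracketing may give another point.

With equal weights, (1.2) is the inductive mean of Sturm's law of large numbers [14]. Weighted versions for positive definite matrices were studied by Lim and Pálfia [13]. Izuchukwu, Aremu, Mebawondu and Mewomo [10] used (1.2) to combine resolvents of monotone bifunctions into the mapping

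$$S^\beta_\lambda x=\beta_0x\oplus\beta_1J_\lambda^{f_1}x\oplus\cdots\oplus\beta_NJ_\lambda^{f_N}x,\tag{1.3}$$

on which they based a viscosity algorithm. Their analysis relies on the following estimate.

**Theorem 1.1** ([10, Lemma 3.1]). *For points $x_i,y_i$ of a CAT(0) space and a probability vector $\alpha$,*
$$d\Big(\bigoplus_{i=1}^N\alpha_ix_i,\bigoplus_{i=1}^N\alpha_iy_i\Big)\le\sum_{i=1}^N\alpha_id(x_i,y_i).$$

Stability with respect to the points also underlies the ergodic theorem of Antezana, Ghiglioni and Stojanoff [1] and the concentration results of Brunel and Serres [6]. Boukhateb, Brunel and Stromme [4, Theorem 5.5] recently obtained a version for CAT($\kappa$) spaces. These stability estimates keep the weights fixed.

We ask the complementary question: *what is the $N$-point version of (1.1)?* In a Hilbert space, changing the weights by $\varepsilon$ in total variation moves the sum by at most $D\varepsilon$, where $D$ is the diameter of the points. The same holds for the least-squares barycenter in every Hadamard space [14, Theorem 6.3]. We know of no earlier sharp estimate for (1.2).

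The Hilbert space bound turns out to hold in all Hadamard spaces exactly when $N\le3$. The table gives the answer for (1.2). Its second row is a worst case over all Hadamard spaces, as $\varepsilon\to0$ in the last column. Its third row holds in finite dimension at least two, on each sufficiently large ball, with constants depending on the space and the ball.

| Space | Best Lipschitz constant | Best bound independent of $N$ |
|---|---|---|
| Hilbert space | $D$ | $D\varepsilon$ |
| Hadamard spaces (Theorems 3.3, 3.4) | $\lfloor N/2\rfloor D$ | $(1+o(1))R\varepsilon\log(1/\varepsilon)$ |
| Negatively curved Hadamard manifolds, positive definite matrices (Theorem 3.8) | $\asymp\sqrt N$ | $\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$ |

We treat all other bracketings as well. We also show that Euclidean spaces are the only finite-dimensional Hadamard manifolds with a Lipschitz constant independent of $N$ on every ball.

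The logarithmic upper bounds for general bracketings view a bracketed sum as a nonlinear martingale, an idea found in Émery and Mokobodzki [8], and use a tail inequality of Burkholder [7]. Our variation formula on manifolds is a discrete relative of the stochastic Jacobi fields of [2]. The lower bounds come from unrolling a closed path onto a flat space.

## 2. Preliminaries

This section fixes the notation and states the known results that we use.

### 2.1. Geometry of Hadamard spaces

A Hadamard space is a complete CAT(0) space. The point $tx\oplus(1-t)y$ lies on the segment $[x,y]$ at distance $(1-t)d(x,y)$ from $x$.

**Lemma 2.1** (see [5, 14]). *In a Hadamard space, for $t\in[0,1]$,*

(i) $d(tx\oplus(1-t)y,\ tx'\oplus(1-t)y')\le td(x,x')+(1-t)d(y,y')$;

(ii) $d^2(tx\oplus(1-t)y,\ z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)$.

### 2.2. Bracketed convex combinations

For weighted points put
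$$(A,x)*(B,y)=\Big(A+B,\ \tfrac A{A+B}x\oplus\tfrac B{A+B}y\Big).$$
This operation is commutative. It is associative for points lying on one segment.

**Definition 2.2.** A *bracketing* $\mathcal B$ of $N\ge2$ terms is a rooted tree with leaves $1,\dots,N$, in which every other vertex $v$ has two children $v',v''$. Given points $x_i$ and weights $\alpha_i>0$, define
$$(A_i,s_i)=(\alpha_i,x_i)\ \text{ at the leaves},\qquad (A_v,s_v)=(A_{v'},s_{v'})*(A_{v''},s_{v''}).$$
The point at the root is denoted by $M(\alpha)$. We write $\ell_v=d(s_{v'},s_{v''})$, and $a_w=A_w/A_v$ for a child $w$ of $v$.

The *width* $m$ of $\mathcal B$ is the largest number of edges between two leaves. Its *depth* $h$ is the largest number of edges between the root and a leaf. Thus $h<m\le2h$. The bracketing in (1.2) is called *standard*, and it has $m=N$.

Terms of weight zero are omitted. This extends $M$ continuously to all probability vectors, so upper bounds need only be proved for positive weights. By Lemma 2.1(i) and induction, Theorem 1.1 holds for every bracketing. Since balls are convex, any ball containing all $x_i$ contains all $s_v$. Applying this twice gives $d(s_v,s_w)\le\operatorname{diam}\{x_i\}$.

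For probability vectors let $\|\alpha-\beta\|_{TV}=\frac12\sum|\alpha_i-\beta_i|$.

**Definition 2.3.** Let $K\subset X$ be a closed ball. We denote by $L_K(\mathcal B)$ the least $L$ such that
$$d(M(\alpha),M(\beta))\le L\|\alpha-\beta\|_{TV}$$
for all $x_i\in K$ and all probability vectors $\alpha,\beta$. We denote by $\omega_K(\varepsilon)$ the supremum of $d(M(\alpha),M(\beta))$ over all $N$, all bracketings, all $x_i\in K$ and all $\|\alpha-\beta\|_{TV}\le\varepsilon$. The same supremum over standard bracketings is $\omega^{\rm st}_K(\varepsilon)$.

### 2.3. Martingale inequalities

Fix a bracketing and a positive probability vector. Choose a leaf at random according to this vector, and follow the path from the root to it, staying at the leaf once it is reached. A family $(g_v)$ with $g_v=a_{v'}g_{v'}+a_{v''}g_{v''}$ is a martingale along this path. We write $g$ for its value at the random leaf.

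**Lemma 2.4** (Burkholder [7, Theorem 8.1]). *Let $F,g$ be Hilbert space valued martingales with $|F_k|\le1$, $|g_0|\le|F_0|$ and $|g_{k+1}-g_k|\le|F_{k+1}-F_k|$ for all $k$. Then $\mathbb P(|g_k|\ge t)$ is at most $t^{-2}$ for $1<t\le2$, and at most $e^{2-t}/4$ for $t>2$. In particular, it is at most $e^{1-t}$ for all $t>0$.*

**Lemma 2.5** (Bercu and Touati [3]). *If real martingale differences $Z_k$ satisfy $\sum_k\big(Z_k^2+\mathbb E[Z_k^2\mid\mathcal F_{k-1}]\big)\le C_0$ almost surely, then $\mathbb P(\sum_kZ_k\ge t)\le e^{-t^2/(2C_0)}$ for $t>0$.*

### 2.4. Hadamard manifolds

All manifolds are smooth and finite-dimensional. We denote by $\mathcal P_n$ the Hadamard manifold of real positive definite $n\times n$ matrices, with the metric $\langle u,w\rangle_s=\operatorname{tr}(s^{-1}us^{-1}w)$.

On a Hadamard manifold, $ap\oplus(1-a)q=\exp_q(aV)$ with $V=\log_qp$. Its differential in $p$ is $aL$, where
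$$L=L(p,q,a)=d\exp_q|_{aV}\circ(d\exp_q|_V)^{-1}.$$
Put $\kappa_a(z)=\sinh(az)/(a\sinh z)$, extended by continuity. For $a\in[0,1]$ and $z$ in a bounded interval, there are $c,C>0$ with
$$c(1-a)z^2\le1-\kappa_a(z)\le C(1-a)z^2.\tag{2.1}$$
The Jacobi equation, the Gauss lemma and Rauch's comparison theorem give the following standard facts.

**Lemma 2.6.** *Let $p,q$ lie in a fixed closed ball, $\ell=d(p,q)$ and $a\in[0,1]$.*

(i) *$L$ is invertible, depends smoothly on $(p,q,a)$, has norm at most $1$, and differs from parallel transport along $[p,q]$ by $O(\ell^2)$.*

(ii) *$L$ agrees with parallel transport on vectors tangent to $[p,q]$, and maps normal vectors to normal vectors.*

(iii) *If the sectional curvature on the ball is at most $-k^2$, then $|Lw|\le\kappa_a(k\ell)|w|$ for normal vectors $w$.*

The *affine holonomy* of a piecewise smooth loop $\sigma:[0,1]\to X$ is the map $W(0)\mapsto W(1)$ defined by the equation $\nabla_tW=-\dot\sigma$.

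**Lemma 2.7** ([11, Chapter IV, Theorems 7.1 and 7.2]). *In a complete, simply connected, irreducible Riemannian manifold of dimension at least two, every translation of a tangent space is the affine holonomy of a loop.*

## 3. Main results

**Lemma 3.1.** *Let the points $x_i$ lie in a ball of radius $R$ in a Hadamard space. Let $(g_v)$ be a real martingale that vanishes at the root and satisfies $|g_{v'}-g_{v''}|\le\ell_v$ at every internal vertex. Then $\mathbb P(|g|\ge tR)\le e^{1-t}$ for all $t>0$.*

*Proof.* Let $o$ be the centre of the ball and $r_v=d(s_v,o)$. Fix $v$ and put $a=a_{v'}$. Since $\ell_v\le r_{v'}+r_{v''}$, we have
$$r_v\ge r_{v'}-(1-a)\ell_v\ge ar_{v'}-(1-a)r_{v''}.$$
By symmetry and Lemma 2.1(i),
$$|ar_{v'}-(1-a)r_{v''}|\le r_v\le ar_{v'}+(1-a)r_{v''}.$$
Hence any $F_v\in\mathbb R^2$ of norm $r_v$ can be written as $aF_{v'}+(1-a)F_{v''}$ with $|F_{v'}|=r_{v'}$ and $|F_{v''}|=r_{v''}$. Starting from the root, we obtain a planar martingale $F$ bounded by $R$. It satisfies
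$$r_v^2=ar_{v'}^2+(1-a)r_{v''}^2-a(1-a)|F_{v'}-F_{v''}|^2,$$
so $|F_{v'}-F_{v''}|\ge\ell_v$ by Lemma 2.1(ii). Thus $|g_w-g_v|\le|F_w-F_v|$ for each child $w$ of $v$, and Lemma 2.4 applies to $F/R$ and $g/R$. ∎

We next describe the extremal spaces. For $0<\eta<1$, let $\mathcal T_\eta$ be the H-shaped metric tree formed by a segment of length $2\eta$ and four legs of length $1-\eta$. The legs $E_3,E_0$ are attached at one end of the segment and $E_1,E_2$ at the other. Their indices are read modulo $4$. The tree is the closed unit ball about the midpoint $o$ of the segment.

Fix $0<\rho<(1-\eta)/2$. Let $p_k$ be the tip of $E_k$, and let $y_k\in E_k$ be at distance $\rho$ from the branch point. Then $l_k=d(y_{k-1},y_k)$ equals $2\eta+2\rho$ for odd $k$ and $2\rho$ for even $k$. Put $z_0=0$ and
$$z_k=l_1-l_2+\dots+(-1)^{k-1}l_k\ \ge\ 2\eta\lceil k/2\rceil.\tag{3.1}$$

A *chain from $y_j$* is a standard sum whose first term is $y_j$, with weight $1$. Its further terms are points $x_k\in(y_k,p_k]$, where $k$ runs through consecutive nonnegative integers, upwards or downwards from $j$. Their weights are chosen so that the partial sum ending with $x_k$ equals $y_k$. This is possible because $y_k$ lies strictly between $y_{k\pm1}$ and $x_k$. Let $A_k$ be the total weight of that partial sum. We call $t\ge0$ *admissible* if $t|z_k-z_j|<\rho A_k$ for all indices $k$ of the chain.

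**Lemma 3.2.** (i) *Adding an admissible $t$ to the first weight of a chain from $y_0$ to $y_n$ moves its value by $tz_n/(A_n+t)$.*

(ii) *Let $1\le r\le n$. Combine a chain from $y_0$ to $y_{r-1}$ with a chain from $y_n$ to $y_r$, and let $A$ be the total weight. Let $t$ be admissible for both. The two points obtained by adding $t$ to the first weight of one chain or of the other are at distance $tz_n/(A+t)$.*

*Proof.* The segment $G_k=[p_{k-1},p_k]$ contains $E_{k-1}\cup E_k$. Choose successively isometric embeddings $\phi_k:G_k\to\mathbb R$, $k\ge1$, with $\phi_1(y_0)=0<\phi_1(y_1)$ and $\phi_{k+1}=\phi_k$ on $E_k$. The polygon $y_0y_1y_2\cdots$ reverses direction at every vertex. Therefore $y_k$ has coordinate $z_k$ in the charts $\phi_k$ and $\phi_{k+1}$.

We claim that, after $t$ is added to the first weight of a chain from $y_j$, the partial sum with index $k$ lies in $E_k$ and has coordinate
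$$\frac{A_kz_k+tz_j}{A_k+t}.$$
This is clear for $k=j$. Inductively, each further step takes place in one segment $G_k$ or $G_{k+1}$, where $\oplus$ is the arithmetic mean of the coordinates. This gives the formula. By admissibility the new point is within $\rho$ of $y_k$, so it lies in $E_k$.

Part (i) follows. So does (ii), since the last combination takes place in $G_r$. ∎

Our first theorem gives the exact Lipschitz constant.

**Theorem 3.3.** *Let $\mathcal B$ be a bracketing of width $m$, and let $x_1,\dots,x_N$ be points of diameter $D$ in a Hadamard space. For all probability vectors $\alpha,\beta$,*
$$d(M(\alpha),M(\beta))\le\lfloor m/2\rfloor\,D\,\|\alpha-\beta\|_{TV}.\tag{3.2}$$
*For every $\mathcal B$, the constant $\lfloor m/2\rfloor$ is best possible, already in $\mathcal T_\eta$.*

*Proof.* **Step 1: the inequality.** One can pass from $\alpha$ to $\beta$ by finitely many transfers of weight between two leaves, of total size $\|\alpha-\beta\|_{TV}$. So we may assume that $\alpha=\gamma+\varepsilon e_i$ and $\beta=\gamma+\varepsilon e_j$, with $\gamma$ positive and $e_i,e_j$ coordinate vectors.

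Compute $(A_v,s_v)$ with the weights $\gamma$. Let $M(v,y)$ be the point obtained at the root when $(A_v,s_v)$ is replaced by $(A_v,s_v)*(\varepsilon,y)$ and the vertices above $v$ are recomputed. Theorem 1.1 and associativity on a segment give
$$d(M(v,y),M(v,\tilde y))\le\varepsilon d(y,\tilde y),\tag{3.3}$$
$$M(v',y)=M(v'',y)=M(v,y)\quad\text{if }y\in[s_{v'},s_{v''}].\tag{3.4}$$

Let $w_1=i,w_2,\dots,w_k=j$ be the lower endpoints (those farther from the root) of the successive edges on the path from $i$ to $j$. Thus $k\le m$. Two consecutive edges meet at an internal vertex $v$, so $w_r,w_{r+1}\in\{v,v',v''\}$. The points $s_v,s_{v'},s_{v''}$ all lie in $[s_{v'},s_{v''}]$. Hence (3.4) gives
$$M_r:=M(w_r,s_{w_r})=M(w_{r\pm1},s_{w_r})$$
whenever the indices are defined. By (3.3), $d(M_r,M_{r'})\le\varepsilon D$ if $|r-r'|\le2$. Since $M_1=M(\alpha)$ and $M_k=M(\beta)$, we need only $\lceil(k-1)/2\rceil\le\lfloor m/2\rfloor$ such steps.

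**Step 2: sharpness.** Choose two leaves joined by a path of $m$ edges. Each internal vertex of the path, except the highest, has a child off the path. Keep one leaf in the subtree of each such child, together with the two chosen leaves, and give all other leaves weight zero. What remains is a combination of two standard sums with $m$ terms in all.

Apply Lemma 3.2(ii) with $n=m-1$, small $t$, and each $x_k$ at distance $2\rho$ from its branch point. Then $D\le2\eta+4\rho$, and the normalized weights differ by $t/(A+t)$ in total variation. By (3.1), the constant in (3.2) must be at least $\lfloor m/2\rfloor\cdot2\eta/(2\eta+4\rho)$. Let $\rho\to0$. ∎

Since $m>h\ge\log_2N$, no choice of bracketings keeps this constant bounded. There is nevertheless a uniform modulus of continuity.

**Theorem 3.4.** *Let $K$ be a closed ball of radius $R$ in a Hadamard space. For $0<\varepsilon\le1$,*
$$\omega_K(\varepsilon)\le2R\varepsilon\Big(2+\log\frac1\varepsilon\Big),\qquad\omega_K^{\rm st}(\varepsilon)\le R\varepsilon\Big(11+\log\frac1\varepsilon\Big).$$
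*Both leading coefficients are best possible: for the unit ball $K=\mathcal T_\eta$,*
$$\liminf_{\varepsilon\to0}\frac{\omega_K(\varepsilon)}{\varepsilon\log(1/\varepsilon)}\ge2(1-\eta),\qquad\liminf_{\varepsilon\to0}\frac{\omega^{\rm st}_K(\varepsilon)}{\varepsilon\log(1/\varepsilon)}\ge1-\eta.$$

*Proof.* Let $\|\alpha-\beta\|_{TV}\le\varepsilon$. Write $A_v,B_v$ for the total weights below $v$ under $\alpha,\beta$.

**Step 1: arbitrary bracketings.** Put $\gamma=(\alpha+\beta)/2$, and compute $\ell_v$ and all probabilities with $\gamma$. Let $a_{v'},b_{v'},c_{v'}$ be the relative weights of the child $v'$ under $\alpha,\beta,\gamma$. By Lemma 2.1(i), (1.1) and induction from the leaves,
$$d(M(\alpha),M(\gamma))\le\sum_vA_v|a_{v'}-c_{v'}|\ell_v,\qquad d(M(\beta),M(\gamma))\le\sum_vB_v|b_{v'}-c_{v'}|\ell_v.$$

Let $g$ be the $\gamma$-martingale that vanishes at the root and has
$$g_{v'}-g_{v''}=\operatorname{sign}(a_{v'}-b_{v'})\,\ell_v.$$
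The number $c_{v'}$ lies between $a_{v'}$ and $b_{v'}$. So the mean increment of $g$ at $v$ is $|a_{v'}-c_{v'}|\ell_v$ under $\alpha$, and $-|b_{v'}-c_{v'}|\ell_v$ under $\beta$. Therefore
$$d(M(\alpha),M(\beta))\le\sum_i(\alpha_i-\beta_i)g_i\le\int_0^\infty\sum_{i:\,|g_i|\ge t}|\alpha_i-\beta_i|\,dt.$$
Since $|\alpha_i-\beta_i|\le2\gamma_i$, Lemma 3.1 bounds this by
$$2R\int_0^\infty\min\{\varepsilon,e^{1-t}\}\,dt=2R\varepsilon\Big(2+\log\frac1\varepsilon\Big).$$

**Step 2: the standard bracketing.** Let $A_k,B_k$ be the sums of the first $k$ weights. Let $s_k$ be the $k$th partial sum for $\beta$, and $\delta_k$ its distance from the $k$th partial sum for $\alpha$. Lemma 2.1(i), (1.1) and $|A_k-B_k|\le\varepsilon$ give
$$A_k\delta_k-A_{k-1}\delta_{k-1}\le\Big|\alpha_k-\frac{\beta_kA_k}{B_k}\Big|\,d(s_{k-1},x_k)\le2R|\alpha_k-\beta_k|+\varepsilon d(s_{k-1},s_k).$$
Let $j$ be the first index with $B_j\ge\varepsilon$. If $j>1$, then $A_{j-1}\delta_{j-1}\le4R\varepsilon$. If $j=1$, then $\delta_1=0$. In both cases summation yields
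$$\delta_N\le10R\varepsilon+\varepsilon\Lambda,\qquad\Lambda=\sum_{k>j}d(s_{k-1},s_k).$$

Parametrize $[s_{k-1},s_k]$ by $s(\tau)=e^{-\tau}s_{k-1}\oplus(1-e^{-\tau})x_k$ for $0\le\tau\le\log(B_k/B_{k-1})$. Its speed is $u=d(s(\tau),x_k)$. If $o$ is the centre of $K$, Lemma 2.1(ii) gives, almost everywhere,
$$\frac{d}{d\tau}d^2(s(\tau),o)\le R^2-u^2\le2R(R-u).$$
Integrating over all segments with $k>j$, we get $-R^2\le2R^2\log(1/B_j)-2R\Lambda$. Thus $\Lambda\le R\log(1/\varepsilon)+R/2$, which proves the second bound.

**Step 3: sharpness.** In the chain from $y_0$, take $x_k=p_k$. Then
$$A_k=\prod_{j\le k}\Big(1+\frac{l_j}{1-\eta-\rho}\Big).$$
For even $n$ it follows that
$$n\eta\ge\theta\log A_n,\qquad\theta=\frac{\eta(1-\eta-\rho)}{\eta+2\rho}.$$
The corresponding chain from $y_{2n+1}$ to $y_{n+1}$ has the same weights as the chain from $y_0$ to $y_n$. Since $A_k$ grows geometrically and $l_k\le2$, there is $t_0>0$, independent of $n$, such that every $t\le t_0$ is admissible for both chains.

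For small $\varepsilon$, choose the largest even $n$ with $\varepsilon\le t_0/(2A_n+t_0)$. Then $\log A_n\ge\log(1/\varepsilon)-O(1)$. Lemma 3.2(i), with $t/(A_n+t)=\varepsilon$, gives $\omega_K^{\rm st}(\varepsilon)\ge\varepsilon z_n\ge n\eta\varepsilon$. Lemma 3.2(ii), with $t/(2A_n+t)=\varepsilon$, gives $\omega_K(\varepsilon)\ge\varepsilon z_{2n+1}\ge2n\eta\varepsilon$. So the lower limits are at least $\theta$ and $2\theta$. Let $\rho\to0$. ∎

We now turn to a Hadamard manifold $X$, with points $x_i$ in a closed ball $K$ of centre $o$ and radius $R$. Below, $c$ and $C$ are positive constants depending only on $X$ and $K$. For a child $w$ of $v$ with sibling $\hat w$, put
$$L_w=L(s_w,s_{\hat w},a_w),\qquad u_w=\log_{s_v}s_w.$$
Given a unit vector $\xi$ at $M(\alpha)$, start with $\xi$ and $0$ at the root and define
$$\xi_w=L_w^*\xi_v,\qquad g_w=g_v+\langle\xi_v,u_w\rangle.\tag{3.5}$$
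By Lemma 2.6, $0<|\xi_w|\le|\xi_v|\le1$.

**Lemma 3.5.** *Let the weights vary smoothly with the points $x_i$ fixed, and put $W_v=A_v\dot s_v$. Then*
$$W_v=\sum_{w\in\{v',v''\}}\big(L_wW_w+\dot A_wu_w\big).\tag{3.6}$$
*If the total weight is $1$, then $\langle\xi,\dot M\rangle=\sum_i\dot\alpha_ig_i$.*

*Proof.* Put $a=a_{v'}$, and let $V$ be the derivative of $as_{v'}\oplus(1-a)s_{v''}$ in $a$. Then $u_{v'}=(1-a)V$, $u_{v''}=-aV$ and $A_v\dot a=(1-a)\dot A_{v'}-a\dot A_{v''}$. So (3.6) is the chain rule. Take its inner product with $\xi_v$ and sum over the internal vertices, using $W_i=0$ at the leaves. ∎

For matrices we need to know how Busemann functions (see [5, Chapter II.10]) depend on their direction. Matrix norms are Frobenius norms unless marked otherwise.

**Lemma 3.6.** *Let $X=\mathcal P_n$ and $\mathcal Y=\{s^{-1}\xi:\ s\in K,\ |\xi|_s\le1\}$. There are smooth convex functions $b_Y$, $Y\in\mathcal Y$, uniformly bounded on $K$, such that $\nabla b_Y(s)=\xi$ whenever $Y=s^{-1}\xi$, and*
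$$\sup_K\big(|b_Y-b_{Y'}|+|\nabla b_Y-\nabla b_{Y'}|\big)\le C\|Y-Y'\|.$$

*Proof.* The matrix $Y=s^{-1}\xi$ is self-adjoint for the inner product $x^Tsy$. Its eigenvalues $\lambda_j$ lie in $[-1,1]$, and its eigenprojections $\pi_j$ are bounded uniformly over $\mathcal Y$. Let $P_t=\sum_{\lambda_j>t}\pi_j$, and let $\Pi_t$ be the Euclidean orthogonal projection onto the range of $P_t$. Define
$$b_Y(x)=\int_{-1}^1\log\det(\Pi_tx\Pi_t+I-\Pi_t)\,dt-\log\det x.$$

The integrand is $\log\det(U^TxU)$, where the columns of $U$ form an orthonormal basis of that range. Along a geodesic, the Cauchy–Binet formula makes it the logarithm of a nonnegative combination of exponentials, so it is convex. As $\log\det$ is affine, $b_Y$ is convex.

The differential of the integrand at $s$ is $u\mapsto\operatorname{tr}(P_ts^{-1}u)$, because $P_t=U(U^TsU)^{-1}U^Ts$. Since $\int_{-1}^1P_t\,dt=Y+I$, we obtain $\nabla b_Y(s)=\xi$.

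For a second matrix $Y'\in\mathcal Y$, we have $(\lambda_j-\lambda_k')\pi_k'\pi_j=\pi_k'(Y-Y')\pi_j$ and
$$\|(I-\Pi_t')\Pi_t\|_{\rm op}\le\|(I-P_t')P_t\|_{\rm op}\le\sum_{\lambda_k'\le t<\lambda_j}\|\pi_k'\pi_j\|.$$
The integral of the right side in $t$ is therefore at most $C\|Y-Y'\|$. Exchanging $Y$ and $Y'$, and using $\Pi_t-\Pi_t'=(I-\Pi_t')\Pi_t-\Pi_t'(I-\Pi_t)$, we get
$$\int_{-1}^1\|\Pi_t-\Pi_t'\|\,dt\le C\|Y-Y'\|.$$
By smoothness and compactness, the integrand defining $b_Y$ and its gradient are bounded and Lipschitz in $\Pi_t$, uniformly on $K$. The lemma follows. ∎

The next lemma improves the exponential tail of Lemma 3.1 to a Gaussian one.

**Lemma 3.7.** *Suppose that $X$ has negative sectional curvature or that $X=\mathcal P_n$. For every bracketing of depth $h$ and every positive probability vector, the numbers in (3.5) satisfy*
$$\max_i|g_i|\le C\sqrt h,\qquad\mathbb P(|g|\ge t)\le Ce^{-ct^2}\quad(t>0).$$

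*Proof.* Replacing $\xi$ by $-\xi$ changes the sign of $g$, so it suffices to bound $g$ from above. Sums without indices run over the edges $v\to w$ of a path from the root to a leaf. At a vertex $v$ we write $a=a_{v'}$.

**Case 1: negative curvature.** Choose a unit vector $\theta$ at $s_v$ with $u_{v'}=(1-a)\ell_v\theta$ and $u_{v''}=-a\ell_v\theta$. Put $\zeta_v=\ell_v|\xi_v^\perp|$, where $\xi_v^\perp$ is the component of $\xi_v$ orthogonal to $\theta$. The curvature on $K$ has a negative upper bound. Lemma 2.6 and (2.1) thus give $|\xi_v|^2-|\xi_w|^2\ge c(1-a_w)\zeta_v^2$. On every path, then,
$$\sum(1-a_w)\zeta_v^2\le C.\tag{3.7}$$

For $0\ne\xi\in T_sX$, consider the oriented geodesic through $s$ in direction $\xi$. Let $\Phi(s,\xi)$ be $|\xi|$ times the signed position of $s$ on it, measured from its point nearest to $o$. The function $\Phi$ is smooth by the implicit function theorem, since $d^2(o,\cdot)$ is smooth and strongly convex. It is positively homogeneous in $\xi$, and $|\Phi|\le R|\xi|$ on $K$. Put
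$$e_w=g_w-g_v-\Phi(s_w,\xi_w)+\Phi(s_v,\xi_v),\qquad\bar e_v=ae_{v'}+(1-a)e_{v''}.$$
We claim that
$$|e_w|\le C(1-a_w)\zeta_v,\qquad|\bar e_v|\le Ca(1-a)\ell_v\zeta_v.\tag{3.8}$$

By homogeneity assume $|\xi_v|=1$. Both quantities are smooth functions of $(s_v,\xi_v,\theta,\ell_v,a)$ on a neighbourhood of a compact parameter set. By Lemma 2.6(ii), both vanish when $\xi_v=\pm\theta$. Also $e_w$ vanishes when $a_w=1$ or $\ell_v=0$, and $\bar e_v$ vanishes when $a\in\{0,1\}$ or $\ell_v=0$.

By Lemma 2.6(i), $\xi_w$ is parallel to $\xi_v$ to first order in $\ell_v$. So the derivatives of $e_{v'}$ and $e_{v''}$ in $\ell_v$ at $0$ are $(1-a)\chi$ and $-a\chi$, for one number $\chi$. Hence $\bar e_v$ vanishes to second order there. By Taylor's formula, the quotients
$$\frac{e_w}{(1-a_w)\ell_v},\qquad\frac{\bar e_v}{a(1-a)\ell_v^2}$$
extend smoothly. They vanish at $\xi_v=\pm\theta$, so they are $O(|\xi_v^\perp|)$. This proves (3.8).

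Telescoping gives $g\le2R+\sum e_w$. By (3.7), (3.8) and the Cauchy–Schwarz inequality, $g\le C\sqrt h$.

The martingale differences $Z_w=e_w-\bar e_v$ satisfy $|Z_w|\le C(1-a_w)\zeta_v$. Their conditional variance is at most $Ca(1-a)\zeta_v^2\le C(1-a_w)\zeta_v^2$. So (3.7) and Lemma 2.5 give $\mathbb P(\sum Z_w\ge t)\le e^{-ct^2}$.

Finally, (3.7) and (3.8) give
$$\sum|\bar e_v|\le C\sqrt Q,\qquad Q=\sum a(1-a)\ell_v^2.$$
We bound $Q$ by the classical energy argument (see [9]). Let $Q_j$ be the part of $Q$ from the $j$th vertex onwards. Lemma 2.1(ii) gives $\mathbb E[Q_j\mid\mathcal F_j]\le R^2$. Moreover, $Q_l-Q_{l+1}$ is $\mathcal F_l$-measurable and
$$Q_j^k\le k\sum_{l\ge j}(Q_l-Q_{l+1})Q_l^{k-1}.$$
By induction, $\mathbb E[Q_j^k\mid\mathcal F_j]\le k!R^{2k}$. Hence $\mathbb Ee^{Q/(2R^2)}\le2$. So $\sqrt Q$ has a Gaussian tail, and the same holds for $g$.

**Case 2: positive definite matrices.** Put $Y_v=s_v^{-1}\xi_v$. At a given vertex, a congruence reduces us to
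$$s_v=I,\qquad s_{v'}=e^{(1-a)V},\qquad s_{v''}=e^{-aV},$$
with $V$ diagonal. It conjugates $Y_v,Y_{v'},Y_{v''}$ by one matrix whose norm and inverse norm are at most $C$.

Let $z=z_{jk}=(V_{jj}-V_{kk})/2$. Parallel transport from $I$ to $e^{rV}$ is $u\mapsto e^{rV/2}ue^{rV/2}$, and in this frame the Jacobi equation is $J_{jk}''=z^2J_{jk}$. Therefore
$$(Y_{v'})_{jk}=e^{-(1-a)z}\kappa_a(z)(Y_v)_{jk},\qquad(Y_{v''})_{jk}=e^{az}\kappa_{1-a}(z)(Y_v)_{jk}.$$
The identity $e^{-(1-a)z}\sinh(az)+e^{az}\sinh((1-a)z)=\sinh z$ shows that $Y$ is a martingale.

Put $\zeta_v^2=\sum_{j,k}z_{jk}^2(Y_v)_{jk}^2$ in these coordinates. By (2.1), estimate (3.7) holds again, and $\|Y_w-Y_v\|\le C(1-a_w)\zeta_v$. Index the random path by $k=0,\dots,h$. For some $C_0\ge1$,
$$\sum_k\Big(\|Y_{k+1}-Y_k\|^2+\mathbb E\big[\|Y_{k+1}-Y_k\|^2\mid\mathcal F_k\big]\Big)\le C_0.\tag{3.9}$$

Fix $\delta\ge0$. Put $\tau_0=0$ and
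$$\tau_j=\inf\{k>\tau_{j-1}:\|Y_k-Y_{\tau_{j-1}}\|>\delta\}.$$
Let $\nu$ be the number of finite $\tau_j$ with $j\ge1$. Write $b_k=b_{Y_{\tau_j}}$ for $\tau_j\le k<\tau_{j+1}$. Then
$$g=\sum_k\langle\nabla b_k(s_k),u_{k+1}\rangle+\tilde g,\qquad\tilde g=\sum_k\langle\xi_k-\nabla b_k(s_k),u_{k+1}\rangle.$$
By convexity, the first sum is at most $\sum_k\big(b_k(s_{k+1})-b_k(s_k)\big)$. Telescoping, Lemma 3.6 and (3.9) give
$$g\le C+C\sum_{j=1}^\nu\|Y_{\tau_j}-Y_{\tau_{j-1}}\|+\tilde g\le C(1+\nu\delta+\sqrt\nu)+\tilde g.\tag{3.10}$$
For $\delta=0$ we have $\tilde g=0$ and $\nu\le h$, so $g\le C\sqrt h$.

Now let $t\ge1$ and $\delta=1/t$. By Lemma 3.6, $\tilde g$ is the final value of a martingale with $|\tilde g_{v'}-\tilde g_{v''}|\le C\delta\ell_v$. Lemma 3.1 gives $\mathbb P(\tilde g\ge t)\le e^{1-ct^2}$.

It remains to bound $\nu$. Call $j$ *short* if $\tau_j<\infty$ and the conditional variances in (3.9), for $\tau_{j-1}\le k<\tau_j$, add up to at most $\delta^2/16$. Run $Y$ from time $\tau_{j-1}$, and stop it at $\tau_j$ or just before this sum would exceed $\delta^2/16$. By Chebyshev's inequality, $j$ is short with probability at most $1/16$, conditionally on $\mathcal F_{\tau_{j-1}}$.

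By (3.9), at most $r=\lceil16C_0t^2\rceil$ indices $j\le\nu$ are not short. Hence
$$\mathbb P(\nu\ge2r)\le\binom{2r}r16^{-r}\le4^{-r}.$$
If $\nu<2r$ and $\tilde g<t$, then (3.10) gives $g\le Ct$. This proves the Gaussian bound. ∎

**Theorem 3.8.** *Let $X$ be a finite-dimensional Hadamard manifold. In the estimates below, $\mathcal B$ is any bracketing, $m$ is its width and $0<\varepsilon\le1/2$.*

(i) *If $X$ has negative sectional curvature or $X=\mathcal P_n$, then for each closed ball $K$ there is $C$ such that*
$$L_K(\mathcal B)\le C\sqrt m,\qquad\omega_K(\varepsilon)\le C\varepsilon\sqrt{\log(1/\varepsilon)}.$$

(ii) *If $X$ is not isometric to a Euclidean space, there are a closed ball $K$ and $c>0$ such that*
$$L_K(\mathcal B)\ge c\sqrt m,\qquad\omega^{\rm st}_K(\varepsilon)\ge c\varepsilon\sqrt{\log(1/\varepsilon)}.$$
*These lower bounds then hold on every ball containing $K$.*

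*Proof.* **Step 1: the upper bounds.** Follow the weights $\gamma=(1-u)\alpha+u\beta$ for $0<u<1$, and choose $\xi$ in the direction of $\dot M$. Lemmas 3.5 and 3.7 give $|\dot M|\le C\sqrt h\,\|\alpha-\beta\|_{TV}$, which proves the first bound.

Suppose $\|\alpha-\beta\|_{TV}\le\varepsilon$. Since $|\alpha_i-\beta_i|\le\gamma_i/(u(1-u))$, the same lemmas give
$$|\dot M|\le\int_0^\infty\min\Big\{2\varepsilon,\frac{Ce^{-ct^2}}{u(1-u)}\Big\}\,dt\le C\varepsilon\sqrt{\log\frac1{\varepsilon u(1-u)}}.$$
Integration in $u$ completes the proof of (i).

**Step 2: the lower bound for $L_K$.** By the de Rham decomposition, $X$ has an irreducible factor of dimension at least two. Lemma 2.7 gives a loop in that factor whose affine holonomy is the translation by some $w\ne0$. Reparametrize it as a smooth $1$-periodic curve $\sigma$. The solution of
$$\nabla_t\overline W=-\dot\sigma,\qquad\overline W(0)=0$$
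satisfies $\overline W(n)=nw$ for positive integers $n$, and $|\overline W(t)|\le Ct$.

For positive integers $n,q$, put $H=nq$ and $y_k=\sigma(k/q)$ for $0\le k\le H$. Let $x_0=y_0$, and choose $x_k$ so that $y_k$ is the midpoint of $[y_{k-1},x_k]$. All these points lie in one ball $K$, independent of $n$ and $q$.

Give $x_0,\dots,x_H$ the weights $1+t,1,2,4,\dots,2^{H-1}$. The standard partial sums $s_k(t)$ satisfy $s_k(0)=y_k$. By (3.6), the vectors $W_k=2^k\dot s_k(0)$ obey
$$W_0=0,\qquad W_k=L_kW_{k-1}+\log_{y_k}y_{k-1}.$$
By Lemma 2.6(i), $\|L_k\|\le1$, and $L_k$ differs from parallel transport along $\sigma$ by $O(q^{-2})$. So the vectors $\overline W(k/q)$ obey the same recursion with an error of at most $Cn/q^2$ at each step. Consequently
$$|W_H-nw|\le Cn^2/q.$$
Take $q=q_0n$, with $q_0$ a large fixed integer. Then $H=q_0n^2$ and
$$|W_H|\ge n|w|/2\ge c\sqrt H.$$

The normalized weights at $t$ and at $0$ differ by at most $2^{-H}t$ in total variation. Every bracketing of depth $h\ge H$ reduces to this standard sum when suitable weights are zero. Choosing the largest $H=q_0n^2\le h$ gives $L_K(\mathcal B)\ge c\sqrt m$. If $h<q_0$, the bound $L_K(\mathcal B)\ge\operatorname{diam}K$ suffices.

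**Step 3: the lower bound for $\omega_K^{\rm st}$.** Use a global chart on $X$. The map $(x,y,a)\mapsto ax\oplus(1-a)y$ has bounded derivatives up to order two on $K\times K\times[0,1]$. So do the ratios $(2^{k-1}+t)/(2^k+t)$ for $t\in[0,1]$, uniformly in $k$. Induction gives $|s_H''(t)|\le C_1^H$ for a constant $C_1$. By Taylor's formula, there is $C_2>1$ such that
$$d(s_H(t),s_H(0))\ge c\sqrt H\,2^{-H}t\qquad(0\le t\le C_2^{-H}).\tag{3.11}$$

For small $\varepsilon$, take the largest $H=q_0n^2$ with $(2C_2)^H\varepsilon\le1$, and put $t=2^H\varepsilon$. Then $H\ge c\log(1/\varepsilon)$, and (3.11) gives the claim. For the remaining $\varepsilon$, use $\omega_K^{\rm st}(\varepsilon)\ge\varepsilon\operatorname{diam}K$. ∎

**Corollary 3.9.** *A finite-dimensional Hadamard manifold is Euclidean if and only if, on every ball, the sums (1.2) are Lipschitz in their weights with a constant independent of $N$.*

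**Remark 3.10.** The corollary does not extend to singular spaces. Let $X$ consist of three rays joined at $o$, let $tx$ denote dilation about $o$, and put $x+y=2(\frac12x\oplus\frac12y)$. Any two points lie on a line through $o$, so $M(\alpha)$ is the bracketed $+$-sum of the points $\alpha_ix_i$. Lemma 2.1(i) then gives
$$d(M(\alpha),M(\beta))\le\sum_i|\alpha_i-\beta_i|\,d(x_i,o).$$
This explains why $\mathcal T_\eta$ has two branch points.

## 4. Application to optimization problems

We finish with consequences for the mapping (1.3) and for the inductive mean.

### 4.1. Equilibrium problem

Let $C$ be a nonempty closed convex subset of a Hadamard space, and let $f_i:C\times C\to\mathbb R$ be monotone bifunctions whose resolvents are defined on $C$ for all $\lambda>0$. These resolvents are nonexpansive and fix the equilibrium points of the $f_i$ [12, Proposition 5.4].

**Corollary 4.1.** *Let $p$ be a common equilibrium point of $f_1,\dots,f_N$, and let $\|\alpha-\beta\|_{TV}\le\varepsilon$ with $0<\varepsilon\le1$. Then*
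$$d(S_\lambda^\alpha x,S_\lambda^\beta x)\le d(x,p)\,\varepsilon\Big(11+\log\frac1\varepsilon\Big)\qquad(x\in C).$$

*Proof.* All terms of (1.3) lie in the ball of radius $d(x,p)$ about $p$. Apply Theorem 3.4. ∎

The bound involves neither $N$ nor the smallest weight. Since zero weights are allowed, it also covers adding or removing resolvents.

### 4.2. Convex feasibility problem

The logarithm in Corollary 4.1 is needed even for a consistent feasibility problem. Take
$$C=\mathcal T_\eta\times\mathbb R,\qquad x=(o,1),\qquad p=(o,-1).$$
For $x_i\in\mathcal T_\eta$, let $C_i$ be the segment from $p$ to $(x_i,0)$. Since $d(o,x_i)\le1$, a computation in the flat strip $[o,x_i]\times\mathbb R$ shows that the point of $C_i$ nearest to $x$ is $(x_i,0)$.

Put $f_i(y,z)=d(z,C_i)-d(y,C_i)$. Its resolvent is the proximal mapping of $d(\cdot,C_i)$ [12, Lemma 6.2]. As $d(x,C_i)<2$, we have $J_2^{f_i}x=(x_i,0)$. For $\beta_0=0$ this gives $S_2^\beta x=(M(\beta),0)$.

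Step 3 of Theorem 3.4 therefore yields displacements of order $\varepsilon\log(1/\varepsilon)$, with $d(x,p)=2$ and only five distinct sets $C_i$. By continuity, the same order occurs with all weights positive.

### 4.3. Minimization problem

The inductive mean of $N$ observations is used in place of the minimizer of $\sum_id^2(\cdot,x_i)$. If the observations lie in a ball $K$ of radius $R$, replacing one of them by another point of $K$ moves this mean by at most $2R/N$, by Theorem 1.1. Deleting one can move it much more. Let $\Delta_K(N)$ be the supremum of the displacements caused by one deletion.

**Corollary 4.2.** (i) *In every Hadamard space, $\Delta_K(N)\le R(11+\log N)/N$. For $K=\mathcal T_{1/4}$, we have $\Delta_K(N)\ge c(\log N)/N$ for infinitely many $N$.*

(ii) *Under the hypotheses of Theorem 3.8(i), $\Delta_K(N)\le C\sqrt{\log N}/N$. On the ball of Theorem 3.8(ii), $\Delta_K(N)\ge c\sqrt{\log N}/N$ for infinitely many $N$.*

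*Proof.* A deletion changes the weights by $1/N$ in total variation, which gives the upper bounds.

In a standard sum, a term of integer weight $k$ can be replaced by $k$ consecutive copies of weight one, by associativity on a segment. For $\eta=\rho=1/4$, the ratios $A_k/A_{k-1}$ in Step 3 of Theorem 3.4 are $3$ and $2$, so the weights are integers. Take $t=1/q\le t_0$ with $q$ a fixed integer, and multiply all weights by $q$. This gives $N=qA_n+1$ observations. By Lemma 3.2(i), deleting the first moves their mean by $z_n/N\ge c(\log N)/N$.

On a manifold, argue in the same way from (3.11), with $q=\lceil C_2^H\rceil$ and $N=2^Hq+1$. ∎
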